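\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\lH}{\lambda_{\mathcal H}}

\title[Optimal sets in Fuglede's inequality]{The optimal convex sets in Fuglede's quantitative isoperimetric inequality in dimension $n\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every $n\ge3$ and every $\lambda>0$, we find the set of least perimeter among the convex bodies of $\R^n$ that have the volume of the unit ball and lie at Hausdorff distance $\lambda$ from the unit ball centered at their barycenter. It is unique up to isometries, and consists of a pendant drop closed by one tangent cone. We deduce the best asymptotic constants in Fuglede's stability estimates.
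\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be the unit ball of $\R^n$, let $\omega_n=|B|$, and let $\cA$ be the class of convex bodies of volume $\omega_n$. By the isoperimetric inequality, the deficit
\[
\delta(K):=\frac{P(K)-P(B)}{P(B)},\qquad K\in\cA,
\]
is nonnegative and vanishes only on balls. Fuglede~\cite{Fu} proved that it controls the \emph{spherical deviation}
\[
\lH(K):=d_H(K,x_K+B),
\]
where $x_K$ is the barycenter of $K$ and $d_H$ is the Hausdorff distance. For $K$ close to a ball, his estimates read
\begin{equation}\label{eq:fuglede}
\delta(K)\ge c\,\frac{\lH(K)^2}{|\log\lH(K)|}\quad(n=3),
\qquad
\delta(K)\ge c\,\lH(K)^{\frac{n+1}2}\quad(n\ge4),
\end{equation}
and their order is optimal.

Best constants and optimal sets for inequalities of this type have been studied mainly in the plane; see \cite[Remark~4]{MPP} and the introduction of~\cite{BCP}. Alvino, Ferone and Nitsch found the planar convex set of least deficit for each value of a Hausdorff asymmetry~\cite{AFN09}, and for each value of the Fraenkel asymmetry~\cite{AFN11}. In $\R^3$, Bove, Croce and Pisante~\cite{BCP} recently proved that the ratio
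\[
\cQ_*(K):=\frac{\delta(K)\log\bigl(\delta(K)+\delta(K)^{-1}\bigr)P(K)^3}{\lambda_*(K)^2},
\qquad \lambda_*(K):=\inf_x d_H(K,x+B),
\]
has a minimizer in $\cA$, without determining its shape. Their main estimate is that $\liminf\cQ_*\ge\frac{64}3\pi^3$ as $\lambda_*\to0$. To obtain it, they replace the optimal center by a center defined through a first-moment condition, much as Fuglede does.

Here we determine how far \eqref{eq:fuglede} can be improved. For every $n\ge3$ and every $\lambda>0$, with no smallness assumption, we solve the problem
\begin{equation}\label{eq:problem}
\min\{\delta(K):\ K\in\cA,\ \lH(K)=\lambda\}.
\end{equation}
The solution is unique up to isometries. It is a body of revolution with one smooth pole and one conical vertex, which we call a teardrop. Studying the teardrops near the ball, we find the best asymptotic constants in \eqref{eq:fuglede}; for $n=3$ the constant is $1/2$. As a consequence, the local bound of~\cite{BCP} improves to $64\pi^3$. This value is exact for the ratio defined with $\lH$. We claim no optimality for $\lambda_*$.

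The closest shape results that we know concern the diameter in $\R^3$. Zalgaller~\cite{Za} maximized it for given volume and surface area, and Campi and Gronchi~\cite{CG} for given volume and mean width. In both cases the solutions are spindle-shaped bodies of revolution. Problem \eqref{eq:problem} also reduces to bodies of revolution, but two difficulties remain. First, the reduced problem is not convex, so that uniqueness requires a monotonicity property of the whole family of critical bodies. Second, the deviation can be produced either by pulling the boundary out or by pushing it in, and the two costs have the same order as $\lambda\to0$. We show that pushing in is always strictly more expensive.

\section{Main results}

In this section we state the two estimates on which the solution of \eqref{eq:problem} rests, construct a family of competitors, and deduce the main theorem. Throughout the paper,
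\[
n\ge3,\qquad m:=n-1,\qquad \alpha_n:=\omega_{n-1}/\omega_n .
\]
For a unit vector $\nu$ let $D_\nu(K):=h_K(\nu)-x_K\cdot\nu>0$, where $h_K$ is the support function. Then
\begin{equation}\label{eq:support}
\lH(K)=\max_\nu|D_\nu(K)-1|.
\end{equation}
We denote the last coordinate by $z$, and write $D$ for $D_\nu$ when $\nu$ points upward. We set
\begin{equation}\label{eq:Psi}
\Psi(\lambda):=\inf\{\delta(K):\ K\in\cA,\ D(K)\ge1+\lambda\},\qquad\lambda>0.
\end{equation}

Given $b,g>0$, the \emph{pendant drop} is the hypersurface of revolution about the $z$-axis that starts from a smooth lowest point at the origin and satisfies
\[
H=\frac mb-gz,
\]
where $H$ is the sum of the principal curvatures (see \cite[Ch.~4]{Fi}).

\begin{definition}
Suppose that the meridian of a pendant drop has positive curvature from the lowest point up to a parallel of radius $r_0>0$, lying above the widest parallel. Close the drop there by the tangent solid cone $C$, of half-angle $\theta\in(0,\pi/2)$. The resulting convex body $T$ is a \emph{teardrop} of angle $\theta$ if
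\begin{equation}\label{eq:match}
g\Bigl(|T|-\frac{|C|}{n+1}\Bigr)=\frac{\omega_{n-1}}{n-1}\,r_0^{n-2}\cos\theta .
\end{equation}
\end{definition}

Dilations map teardrops to teardrops. The following result is proved in Section~\ref{sec:out}.

\begin{theorem}\label{thm:out}
For every $\theta\in(0,\pi/2)$ there is exactly one teardrop $T_\theta\in\cA$ of angle $\theta$. The function $\lambda(\theta):=D(T_\theta)-1$ is a decreasing $C^1$ diffeomorphism of $(0,\pi/2)$ onto $(0,\infty)$. For $\lambda=\lambda(\theta)$, the infimum in \eqref{eq:Psi} is attained exactly by the translates of $T_\theta$. In particular, $\Psi$ is strictly increasing.
\end{theorem}

We shall need explicit upper bounds for $\Psi$.

\begin{proposition}\label{prop:cap}
Let $0<\lambda\le1$. If $n=3$, then $\Psi(\lambda)<\lambda^2/12$. If $n\ge4$, then
\begin{equation}\label{eq:cap}
\Psi(\lambda)<\frac{3\alpha_n}{2n^2}\int_0^\lambda\Bigl(\frac{2t}{1+t}\Bigr)^{m/2}dt .
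\end{equation}
\end{proposition}

\begin{proof}
Consider the convex hull of $B$ and the point of the axis at height $R\ge1$. Let $v\omega_n$ be its volume and $\bar z\ge0$ the height of its barycenter. Its tangent hyperplanes touch $B$, so its perimeter is $nv\omega_n$. After rescaling it into $\cA$, we have
\[
\delta=v^{1/n}-1,\qquad D=(R-\bar z)v^{-1/n}.
\]
When $R$ varies, the normal velocity is affine on each generatrix and vanishes at the point of tangency. Integrating it over the cone and setting $\sigma:=1-R^{-2}$, we get
\[
v'=\frac{\alpha_n}n\sigma^{m/2},\qquad (v\bar z)'=v'z_*,\qquad z_*:=\frac{2R+m/R}{n+1}.
\]

If $n=3$, then $v=(R+1)^2/(4R)$ and $\bar z=v-1$. Hence, for $R>1$,
\[
D=v^{2/3}+2v^{1/6}\sqrt{v-1}>1+2\sqrt{3\delta}.
\]
Since $D$ takes every value in $(1,\infty)$, the claim follows.

Let $n\ge4$ and $R\le5/2$. Since $\alpha_n/n\le\alpha_4/4=2/(3\pi)$ and $\sigma\le21/25$, we have $v'\le\sigma/5$. Moreover $z_*\le5/4$. Therefore
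\[
\beta:=v'\Bigl(z_*+\frac Rn\Bigr)\le\frac{3\sigma}8<\frac13,
\qquad
\frac{v-1}n\le\frac{(R-1)v'}4\le\frac{3\sigma}{40}.
\]
Differentiation gives $D'\ge v^{-1/n}(1-\beta)$. Thus $v^{m/n}D'>2/3$ and $D'\ge1-\sigma/2$. By the latter inequality, $t:=D-1$ satisfies
\[
t\ge\frac{R^2-1}{2R}\ge\frac{R^2-1}{R^2+1}.
\]
So $t$ covers $[0,1]$, and $\sigma\le2t/(1+t)$. We obtain \eqref{eq:cap} by integrating
\[
\frac{d\delta}{dt}=\frac{v'}{nv^{m/n}D'}<\frac{3\alpha_n}{2n^2}\,\sigma^{m/2}.\qedhere
\]
\end{proof}

The second estimate, proved in Section~\ref{sec:in}, excludes inward deviations.

\begin{theorem}\label{thm:in}
If $0<\lambda<1$ and $K\in\cA$ satisfies $D(K)\le1-\lambda$, then $\delta(K)>\Psi(\lambda)$.
\end{theorem}

Together, these results solve \eqref{eq:problem}.

\begin{theorem}\label{thm:main}
Let $n\ge3$. Every $K\in\cA$ other than a ball satisfies
\[
\delta(K)\ge\Psi(\lH(K)),
\]
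with equality if and only if $K$ is congruent to a teardrop. Moreover, $\lH(T_\theta)=\lambda(\theta)$. Hence, for every $\lambda>0$, problem \eqref{eq:problem} has exactly one solution up to isometries.
\end{theorem}

\begin{proof}
Let $\lambda=\lH(K)$. By \eqref{eq:support}, after a rotation we have $D(K)=1\pm\lambda$. Theorems~\ref{thm:out} and~\ref{thm:in} give the inequality, and show that equality forces $K$ to be congruent to a teardrop.

Conversely, let $\lambda=\lambda(\theta)$, so that $\delta(T_\theta)=\Psi(\lambda)$. No direction has $D_\nu(T_\theta)>1+\lambda$, because $\Psi$ is strictly increasing. No direction has $D_\nu(T_\theta)\le1-\lambda$, by Theorem~\ref{thm:in}. Thus $\lH(T_\theta)=\lambda$.
\end{proof}

The best asymptotic constants in \eqref{eq:fuglede} are given by the next theorem, proved in Section~\ref{sec:asy}.

\begin{theorem}\label{thm:asy}
As $\lambda\to0$, we have $\Psi(\lambda)\sim\lambda^2/(2|\log\lambda|)$ if $n=3$, and
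\[
\Psi(\lambda)\sim\frac{2(n-1)\,\alpha_n}{n^2(n+1)(n-2)}
\left(\frac{2n(n-3)}{(n-1)(n-2)}\right)^{\frac{n-1}2}\lambda^{\frac{n+1}2}
\qquad\text{if }n\ge4.
\]
As $\lambda\to\infty$, we have $\Psi(\lambda)\sim\bigl((n+1)\alpha_n\lambda/n^2\bigr)^{1/(n-1)}$ for every $n\ge3$.
\end{theorem}

\begin{corollary}
Let $n=3$, and define $\cQ_{\mathcal H}$ as $\cQ_*$, with $\lH$ in place of $\lambda_*$. If $K_j\in\cA$ are not balls and $\lambda_*(K_j)\to0$, then
\[
\liminf_j\cQ_*(K_j)\ge\liminf_j\cQ_{\mathcal H}(K_j)\ge64\pi^3,
\]
and the last inequality is an equality for teardrops. Moreover, $\cQ_{\mathcal H}$ attains its minimum among the bodies of $\cA$ other than balls, and every minimizer is congruent to a teardrop.
\end{corollary}

\begin{proof}
The function $f(t):=(4\pi)^3t(1+t)^3\log(t+1/t)$ is strictly increasing. By Theorem~\ref{thm:main}, $\cQ_*\ge\cQ_{\mathcal H}\ge f(\Psi(\lH))/\lH^2$, and the second inequality is an equality exactly for teardrops. By Theorem~\ref{thm:asy}, the continuous function $f(\Psi(\lambda))/\lambda^2$ tends to $64\pi^3$ as $\lambda\to0$, and to $\infty$ as $\lambda\to\infty$. Since $\lambda_*(K_j)\to0$ implies $\lH(K_j)\to0$, the first assertion follows. The spheroid with semiaxes $6^{-1/2},6^{-1/2},6$ has $\lH=\lambda_*=5$ and $\cQ_*<16\pi^3$, by \cite[Proposition~1]{BCP}. Hence the minimum is attained.
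\end{proof}

\section{Proof of the outward estimate}\label{sec:out}

This section is devoted to Theorem~\ref{thm:out}. We first reduce the problem to one variable.

Schwarz symmetrization about the $z$-axis preserves convexity, volume and $D$, and does not increase the perimeter. Steiner symmetrization of a convex body strictly decreases the perimeter, unless the body is symmetric about a hyperplane parallel to the one used (see \cite[Ch.~9]{Gr}). A Steiner symmetrization about a vertical hyperplane does not change the Schwarz symmetral. Hence, if $K$ has the same perimeter as its Schwarz symmetral, it is symmetric about every vertical hyperplane through $x_K$, and is a body of revolution.

Let then $K=\{|x'|\le r(z),\ 0\le z\le L\}$. We eliminate the volume constraint by setting
\[
s:=n\int_0^zr^m,\qquad y(s):=r^n,\qquad p:=y'(s)=r'(z),\qquad N:=\sqrt{1+p^2}.
\]
Here $0\le s\le S:=n|K|/\omega_m$. Convex bodies of revolution correspond to continuous concave functions $y$ on $[0,S]$ that are positive in the interior. We have $P(K)=m\omega_m\cL(y)/n$ and $D(K)=\cM(y)/(nS)$, where
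\begin{equation}\label{eq:LM}
\cL(y):=\int_0^Sy^{-1/n}N\,ds+\frac nm\bigl(y(0)^{m/n}+y(S)^{m/n}\bigr),
\qquad
\cM(y):=\int_0^Ss\,y^{-m/n}\,ds .
\end{equation}
Where $r$ is smooth, the principal curvatures are $\kappa_1=-r''/N^3$ and $\kappa_2=1/(rN)$, the latter with multiplicity $n-2$. They satisfy
\begin{equation}\label{eq:codazzi}
\frac{d\kappa_2}{dz}=\frac{\kappa_1-\kappa_2}r\,r',
\qquad
\frac d{dz}\bigl[r^m(\kappa_2-\kappa_1)\bigr]=-r^m\frac{dH}{dz}.
\end{equation}
Thus a pendant drop with $g=n\Lambda$ satisfies $\kappa_2-\kappa_1=\Lambda s/r^m$, that is,
\begin{equation}\label{eq:ode}
-nyy''=N^2(1-e),\qquad e:=\Lambda\,s\,y^{2/n-1}N .
\end{equation}
Along any solution of \eqref{eq:ode},
\begin{equation}\label{eq:kappa}
\kappa_1=(1-e)\kappa_2,\qquad \frac{d\kappa_2}{dz}=-\Lambda\,\frac sy\,r'.
\end{equation}
A closing cone corresponds to $y=a(S-s)$ on an interval $[s_0,S]$, with $a=\tan\theta$. A subscript $0$ will denote values at $s_0$. By direct integration, \eqref{eq:match} is equivalent to each of the conditions
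\begin{equation}\label{eq:match2}
\int_{s_0}^Sy^{-1/n}(1-e)\,ds=0,
\qquad
\Gamma:=\Lambda\,y_0^{2/n}N_0\Bigl(\frac{s_0}{y_0}+\frac n{(n+1)a}\Bigr)=\frac1m .
\end{equation}
Note that $e_0<\Gamma$.

In the next lemma, the concavity constraint is treated by means of a nonnegative multiplier function, as in~\cite{LN}.

\begin{lemma}\label{lem:structure}
The infimum in \eqref{eq:Psi} is attained. Every minimizer is a translate of a teardrop with $D=1+\lambda$. If $\Psi$ is differentiable at $\lambda$, then $\Psi'(\lambda)$ equals the parameter $\Lambda$ of this teardrop.
\end{lemma}

\begin{proof}
Convex bodies with fixed volume and bounded perimeter have bounded diameter, so a minimizer exists by Blaschke's theorem. Every minimizer is a body of revolution. Let $y$ be the corresponding function.

\emph{Step 1: the multiplier.} Call a Lipschitz function $\varphi$ admissible if $|\varphi|\le Cy$ and $y+t\varphi$ is concave for small $t>0$. By dominated convergence, $\cL$ and $\cM$ can be differentiated at $y$ in the directions $\varphi+cy$, $c\in\R$. Since $\cM'y\ne0$, we may define $\Lambda:=m\,\cL'y/\cM'y$. Given $\eps>0$, choose $c$ so that $\cM'(\varphi+cy)=\eps$. By minimality,
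\[
0\le\cL'(\varphi+cy)=\cL'\varphi-\frac\Lambda m\cM'\varphi+\frac\Lambda m\eps .
\]
Taking $\varphi=0$, we see that $\Lambda\ge0$. Letting $\eps\to0$, we get
\begin{equation}\label{eq:variation}
\int_0^S(U\varphi+V\varphi')\,ds+\sum y^{-1/n}\varphi\ge0,
\end{equation}
where the sum is over the endpoints at which $y>0$, and
\[
U:=-\frac1ny^{-1-1/n}N+\frac\Lambda n\,s\,y^{1/n-2},\qquad V:=y^{-1/n}\frac pN .
\]
Both $Uy$ and $V$ are integrable. If $y(S)>0$, we take $\varphi=-(s-\sigma)_+/(S-\sigma)$ and let $\sigma\to S$. Arguing in the same way at $0$, we obtain
\begin{equation}\label{eq:ends}
y(S)>0\ \Longrightarrow\ p(S-)=-\infty,
\qquad
y(0)>0\ \Longrightarrow\ p(0+)=+\infty .
\end{equation}
In particular, $y$ is not affine.

\emph{Step 2: corners and segments.} Let $G_\sigma(s):=\min\{s,\sigma\}-s\sigma/S$, and let $\zeta(\sigma)\ge0$ be the left side of \eqref{eq:variation} for $\varphi=G_\sigma$. The function $\zeta$ is continuous on $[0,S]$, vanishes at the endpoints, and satisfies $\zeta''=V'-U$ in distributions. Where $y$ is smooth, this reads
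\begin{equation}\label{eq:zeta}
\zeta''=\frac1{nNy^{1+1/n}}\Bigl(\frac{nyy''}{N^2}+1-e\Bigr).
\end{equation}
If $\mu$ is the restriction of the measure $-y''$ to a compact subinterval of $(0,S)$, then $-\int G_\sigma\,d\mu(\sigma)$ is admissible. Hence $\zeta=0$ on the support $\Sigma\subset(0,S)$ of $y''$.

The function $\zeta'-V$ is continuous in $(0,S)$, and $V$ can only jump downward. Since $\zeta$ has a minimum at every point of $\Sigma$, no jump occurs. Thus $y\in C^1(0,S)$ and $\zeta'=0$ on $\Sigma$.

Suppose that $(s_1,s_2)$ is a component of $(0,S)\setminus\Sigma$ with $s_2<S$. Then $\zeta(s_1)=\zeta(s_2)=\zeta'(s_2)=0$. Concavity gives $sp\le y$, so on this interval $e$ is either identically zero or strictly increasing. If $e(s_2)>1$, then \eqref{eq:zeta} gives $\zeta<0$ just to the left of $s_2$. If $e(s_2)\le1$, it gives $\zeta(s_1)>0$. Both conclusions are false.

Consequently there is $s_0\in(0,S]$ such that $(0,s_0)\subset\Sigma$ and $y$ is affine on $[s_0,S]$. On $(0,s_0)$ we have $V'=U$, so $y$ is smooth and solves \eqref{eq:ode}. By concavity, $e\le1$ there.

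\emph{Step 3: the two poles.} Suppose that $s_0=S$. If $\Lambda>0$, the bound $e\le1$ forces $y(S)>0$ and $p(S-)>-\infty$, against \eqref{eq:ends}. If $\Lambda=0$, the lateral boundary is spherical, and by \eqref{eq:ends} the body is a ball, against $D>1$.

Hence $s_0<S$, and $y(S)=0$ by \eqref{eq:ends}. From $\zeta(s_0)=\zeta'(s_0)=\zeta(S)=0$ we get $\int_{s_0}^S(S-s)\zeta''\,ds=0$, which is the first condition in \eqref{eq:match2}. In particular $\Lambda>0$. So $\cL'y\neq0$, and the constraint $D\ge1+\lambda$ is active.

If $y(0)>0$, then \eqref{eq:ends} gives $\kappa_2(0+)=0$, while $\kappa_2$ decreases near $0$ by \eqref{eq:kappa}. This is impossible, so $y(0)=0$. Since $s/y$ is bounded near $0$, \eqref{eq:kappa} shows that $\kappa_2$ has a limit $1/b\in(0,\infty)$. The tangent hyperplane at the lower pole is therefore horizontal, and \eqref{eq:codazzi} gives $H=m/b-n\Lambda z$. The body is a teardrop.

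Finally, the bodies corresponding to $ty$ satisfy $\delta\ge\Psi(D-1)$ for $t$ near $1$, with equality at $t=1$. Differentiating at $t=1$, we get $\Psi'(\lambda)=m\,\cL'y/\cM'y=\Lambda$.
\end{proof}

We next study the family of teardrops. By scaling we take $\Lambda=1$ and leave the volume free, so that the drop depends only on $b$. Near the pole it is the graph of the solution of
\[
\frac{z'(r)}{\sqrt{1+z'(r)^2}}=r\int_0^1t^{m-1}\Bigl(\frac mb-gz(tr)\Bigr)dt,\qquad z(0)=0.
\]
By the contraction principle, this solution is unique and smooth in $(r,b,g)$. We follow it as long as $y>0$ and $e<1$. On this arc $y$ is strictly concave. We set
\[
w:=s/y,\qquad Z:=1-wp>0.
\]
Since $se'/e=1-(m-e)wp/n>0$, the function $e$ increases along the arc. Since $w'=Z/y$, we can take $w$ as independent variable, and \eqref{eq:ode} becomes
\begin{equation}\label{eq:system}
\frac{d\log y}{dw}=\frac pZ,\qquad
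\frac{dp}{dw}=-\frac{N^2(1-e)}{nZ},\qquad e=y^{2/n}wN .
\end{equation}
The advantage of this variable is that the system is cooperative.

\begin{lemma}\label{lem:order}
Let $\xi:=\partial_b\log y$ and $\eta:=\partial_bp$, the derivatives being taken at fixed $w$. Then $\xi$ and $\eta$ are positive, and $\xi$ increases with $w$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:system}, we find
\[
\xi_w=\frac\eta{Z^2},\qquad
\eta_w+A\eta=\frac{2eN^2}{n^2Z}\,\xi,\qquad
A:=\frac{p(2-3e)}{nZ}+\frac{wN^2(1-e)}{nZ^2}.
\]
Near the pole $z\sim r^2/(2b)$, and $r/w$ is a smooth function of $(w,b)$, equal to $(n+1)b/n$ at $w=0$. Hence $\xi(0+)=n/b$, and $\eta=Z^2\xi_w$ is bounded near $0$. Moreover $wp\to n/(n+1)$ and $e\to0$, so $A\ge c/w$ near $0$ for some $c>0$. The integrating factor $I=\exp\int A$ therefore tends to $0$ at the pole, and so does $I\eta$. As long as $\xi>0$, the product $I\eta$ increases, so that $\eta>0$ and $\xi$ increases. Thus $\xi$ never vanishes.
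\end{proof}

\begin{lemma}\label{lem:family}
For every $a>0$ there is exactly one $b=b(a)$ whose drop can be closed into a teardrop with $\tan\theta=a$. The function $b(a)$ is smooth, and
\begin{equation}\label{eq:bprime}
b'(a)\,\xi_0<\frac n{2aZ_0}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega$ be the open set of pairs $(b,a)$ for which the arc reaches the slope $p=-a$, and let $w_0(b,a)$ be the corresponding value of $w$. Since $p_w<0<\eta$, it increases in both variables. With $c:=n/(n+1)$, we have
\[
\Gamma=y(w_0,b)^{2/n}\sqrt{1+a^2}\,(w_0+c/a),\qquad Z_0=1+aw_0.
\]
The partial derivative of $\log\Gamma$ with respect to $w_0$ is $\frac a{aw_0+c}-\frac{2a}{n(aw_0+1)}>0$. Hence the derivatives of $\Gamma$ as a function on $\Omega$ satisfy
\begin{equation}\label{eq:Gamma}
\partial_b\log\Gamma>\frac2n\xi_0>0,
\qquad
\partial_a\log\Gamma>-\frac c{a(aw_0+c)}>-\frac1{aZ_0}.
\end{equation}

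Fix $a$, and let $I_a:=\{b:(b,a)\in\Omega,\ \Gamma\le1/m\}$. As $b\to0$, the drop dilated by $1/b$ tends to a unit sphere and $\Gamma=O(b^2)$. So $I_a$ contains all small $b$.

For $b\in I_a$ we have $e\le\Gamma\le1/2$ up to the slope $-a$. Writing $p=\cot\phi$, we have
\begin{equation}\label{eq:angle}
\frac{dr}{d\phi}=\frac{r\cot\phi}{1-e},\qquad
\frac{dz}{d\phi}=\frac r{1-e},\qquad
\frac{ds}{d\phi}=\frac{nr^n}{1-e}.
\end{equation}
Thus $r_*\sin^2\phi\le r\le r_*$, where $r_*$ is the radius at $\phi=\pi/2$. At that point
\[
\frac12\ge e=sr_*^{2-n}\ge nr_*^2\int_0^{\pi/2}\sin^{2n}\phi\,d\phi,
\]
and $r_*=1/\kappa_2\ge b$ by \eqref{eq:kappa}. Hence $I_a$ is bounded. For $b$ bounded away from $0$, the same estimates keep the arcs, away from the pole, in a compact subset of $\{r>0,\ e<1\}$. By continuous dependence, $I_a$ is closed in $(0,\infty)$.

By \eqref{eq:Gamma}, $I_a$ contains a left neighborhood of each of its points. Therefore $I_a=(0,b(a)]$, and $\Gamma=1/m$ exactly at $b=b(a)$. The implicit function theorem and \eqref{eq:Gamma} give the remaining assertions.
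\end{proof}

The function $b(a)$ need not be monotone. Nevertheless, once the volume is normalized, the contribution of the cone makes $D$ monotone.

\begin{lemma}\label{lem:monotone}
The function $\theta\mapsto D(T_\theta)$ has negative derivative.
\end{lemma}

\begin{proof}
Let $y$ be the teardrop with $\Lambda=1$ and $\tan\theta=a$. Put $\hat s:=s/S$ and $\hat y:=y/S$. By \eqref{eq:LM}, $D(T_\theta)$ is a fixed multiple of $\int_0^1\hat s\,\hat y^{-m/n}d\hat s$.

From $S=y_0(w_0+1/a)$ and \eqref{eq:system} we get $d\log S/da=b'\xi_0-1/(aZ_0)$. On the curved part, the derivative of $\log\hat y$ with respect to $a$ at fixed $w$ is therefore
\[
\psi:=\frac1{aZ_0}-b'(\xi_0-\xi)>-\frac{n-2}{2aZ_0},
\]
by Lemma~\ref{lem:order} and \eqref{eq:bprime}. At fixed $\hat s$ this derivative is $Z\psi$. On the cone $\hat y=a(1-\hat s)$, and the derivative at fixed $\hat s$ is $1/a$. Hence $dD(T_\theta)/da$ is a negative multiple of
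\[
X:=\int_0^{s_0}s\,y^{-m/n}Z\psi\,ds+\frac1a\int_{s_0}^Ss\,y^{-m/n}\,ds .
\]
By \eqref{eq:match2} and the identity $S-s_0=S/Z_0$,
\[
\int_{s_0}^Ss\,y^{-m/n}\,ds=\frac1{N_0}\int_{s_0}^Sy^{-1/n}\,ds=\frac nm\,\frac S{Z_0r_0N_0}.
\]
An integration by parts gives
\[
\int_0^{s_0}s\,y^{-m/n}Z\,ds
=\frac nm\,s_0^2y_0^{-m/n}-\frac{n+1}m\int_0^{s_0}s\,y^{-m/n}\,ds
\le\frac nm\,\frac{s_0e_0}{r_0N_0}.
\]
Since $e_0<1/m$, we conclude that
\[
X\ge\frac n{m\,aZ_0r_0N_0}\Bigl(S-\frac{n-2}2\,e_0s_0\Bigr)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:out}]
Lemma~\ref{lem:family} gives the existence and uniqueness of $T_\theta$, and shows that $\lambda(\theta)$ and $\delta(T_\theta)$ are smooth. By Lemma~\ref{lem:monotone}, $\lambda'<0$. By Lemma~\ref{lem:structure}, the range of $\lambda(\cdot)$ contains $(0,\infty)$, and whenever $\lambda(\theta)>0$ the minimizers are exactly the translates of $T_\theta$.

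If $\lambda(\theta_1)=0$ for some $\theta_1$, then $\delta(T_{\theta_1})=\Psi(0+)=0$ by Proposition~\ref{prop:cap}. This is impossible for a body with a vertex. So the range is exactly $(0,\infty)$.
\end{proof}

\section{Proof of the inward estimate}\label{sec:in}

We now prove Theorem~\ref{thm:in}. By symmetrization, we may assume throughout this section that $K\in\cA$ is a body of revolution with $D(K)\le1-\lambda$. We set
\[
\alpha(\tau):=\alpha_n(1-\tau^2)^{m/2},\qquad W(\tau):=\int_{-1}^\tau\alpha,\qquad -1\le\tau\le1 .
\]
Our first bound comes from the Knothe--Gromov proof of the isoperimetric inequality (see~\cite{FMP} for its use in stability questions).

\begin{lemma}\label{lem:knothe}
For every $\gamma>0$,
\[
2m\,\delta(K)\ge\gamma\lambda-\int_0^1\bigl(\sqrt{\alpha+\gamma}-\sqrt\alpha\bigr)^2d\tau .
\]
\end{lemma}

\begin{proof}
Let $z(\tau)$ be the height below which $K$ has volume $\omega_nW(\tau)$, and let $x:=z'(\tau)=(1-\tau^2)^{m/2}r^{-m}$. In the formula for the perimeter we use $N\ge\sqrt{1-\tau^2}-\tau p$ and integrate by parts. The boundary terms cancel the areas of the flat ends, and we obtain
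\[
n\,\delta(K)\ge\int_{-1}^1\alpha\,j(x)\,d\tau,\qquad j(x):=mx^{1/m}+\frac1x-n\ge0 .
\]
For $x\le1$ we have $(xj)''\ge n/m$, and hence $j(x)\ge\frac n{2m}(1-x)^2/x$. On the other hand, $1-D(K)=\int_{-1}^1(1-x)W\,d\tau$ and $W(\tau)+W(-\tau)=1$. Setting $\hat x(\tau):=\min\{1,x(\tau),x(-\tau)\}$, we get
\[
\lambda\le\int_0^1(1-\hat x)\,d\tau,
\qquad
2m\,\delta(K)\ge\int_0^1\alpha\,\frac{(1-\hat x)^2}{\hat x}\,d\tau .
\]
The conclusion follows from $\alpha/\hat x+(\alpha+\gamma)\hat x\ge2\sqrt{\alpha(\alpha+\gamma)}$.
\end{proof}

\begin{lemma}\label{lem:most}
Theorem~\ref{thm:in} holds if $n\ge4$, and also if $n=3$ and $\lambda\ge1/5$.
\end{lemma}

\begin{proof}
Let $n=3$ and $\lambda\ge1/5$. The integrand in Lemma~\ref{lem:knothe} is at most $\gamma^2/(4\alpha+\gamma)$. Taking $\gamma=2\lambda/3$, we find
\[
4\delta(K)\ge\lambda^2\Bigl(\frac23-\frac4{27}\int_0^1\frac{d\tau}{47/45-\tau^2}\Bigr).
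\]
The last integral equals $2.21\ldots<9/4$. Hence $\delta(K)>\lambda^2/12$, and Proposition~\ref{prop:cap} applies.

Let $n\ge4$. The derivative with respect to $\gamma$ of the integral in Lemma~\ref{lem:knothe} is
\[
\ell(\gamma):=\int_0^1F(\gamma/\alpha)\,d\tau,\qquad F(T):=1-(1+T)^{-1/2}.
\]
For $0<t\le1$ put $\rho:=2t/(1+t)$, $c:=3m/n^2$ and $\gamma(t):=c\,\alpha_n\rho^{m/2}$. We claim that
\begin{equation}\label{eq:claim}
\ell(\gamma(t))\le t .
\end{equation}
Given the claim, Lemma~\ref{lem:knothe} yields
\[
2m\,\delta(K)\ge\lambda\gamma(\lambda)-\int_0^\lambda t\,\gamma'(t)\,dt=\int_0^\lambda\gamma(t)\,dt,
\]
and \eqref{eq:cap} gives $\delta(K)>\Psi(\lambda)$.

To prove \eqref{eq:claim} for $n=4$, we substitute $u=\tau/\sqrt{1-\tau^2}$. Since $F(T)/T$ is decreasing,
\[
\ell(\gamma(t))=\int_0^\infty\frac{F\bigl(c\rho^{3/2}(1+u^2)^{3/2}\bigr)}{(1+u^2)^{3/2}}\,du
\le\int_0^\infty\frac{F(c\rho^{3/2}u^3)}{u^3}\,du
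=\frac{c^{2/3}\rho}4\,\mathrm B\bigl(\tfrac13,\tfrac76\bigr).
\]
The Beta integral is at most $\int_0^1x^{-2/3}(1-x/6)\,dx=23/8$. Thus $\ell(\gamma(t))\le\frac{23}{16}(\frac9{16})^{2/3}t<t$.

For $n\ge5$ we have $k:=m/2\ge2$ and $c\le1/2$. By Fubini's theorem,
\[
\ell(\gamma(t))=\int_0^\infty\varphi\bigl(\rho\,(c/T)^{1/k}\bigr)F'(T)\,dT,
\qquad\varphi(\sigma):=1-\sqrt{(1-\sigma)_+}.
\]
The inequality $\varphi(\rho x)\le t\,[x+(x-1)_+]$ holds at $x=0$, $1$ and $1/\rho$. It therefore holds for all $x\ge0$, because $\varphi$ is convex on $[0,1]$ and constant afterwards. Now $F'$ is a probability density with $F'\le1/2$ and $\int_0^\infty T^{-1/2}F'\,dT=1$. Using Jensen's inequality for the term $x$, and the bound $F'\le1/2$ for the term $(x-1)_+$, we get
\[
\frac{\ell(\gamma(t))}t\le c^{1/k}+\frac c{2(k-1)}
\le1-\frac{2-\sqrt2}k+\frac1{2k}<1 .\qedhere
\]
\end{proof}

For $n=3$ and small $\lambda$ we need a finer comparison, which keeps track of the term following the logarithm. In the rest of this section $n=3$. Given an integrable function $\chi\ge-1$ on $(-1,1)$, not a.e.\ equal to $-1$, consider the solid of revolution with meridian
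\[
r=\sqrt{1-\tau^2},\qquad dz=(1+\chi)\,d\tau .
\]
Let $E_\chi$ be its dilation of volume $4\pi/3$. Thus $E_0$ is a ball.

\begin{lemma}\label{lem:flatten}
There is a function $\chi$ with $-1\le\chi\le0$ such that $\delta(E_\chi)\le\delta(K)$ and $D(E_\chi)\le D(K)$.
\end{lemma}

\begin{proof}
Let $r_*:=\max r$. The boundary of $K$ consists of two radial graphs over the disk of radius $r_*$, with absolute slopes $f_\pm(r)$, and possibly of a cylindrical part. Set $f_\pm:=\infty$ for $r>r_*$. For $R\ge r_*$, let $K_R$ be the convex body bounded by two radial graphs over the disk of radius $R$, which meet at the rim and have slopes
\[
f_\pm^R:=\min\bigl\{f_\pm,\ r/\sqrt{R^2-r^2}\bigr\}.
\]
It is homothetic to some $E_\chi$ with $-1\le\chi\le0$. We have $|K_R|=\pi\sum_\pm\int_0^Rr^2f_\pm^R\,dr$ and
\[
J(R):=P(K_R)-\frac2R|K_R|
=2\pi\sum_\pm\int_0^Rr\min_{0\le f\le f_\pm(r)}\Bigl(\sqrt{1+f^2}-\frac{fr}R\Bigr)dr .
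\]
A cylinder of radius $r_*$ contributes nothing to $P-2|\cdot|/r_*$, so $J(r_*)\le P(K)-2|K|/r_*$. For $R>r_*$ the integrand tends to $0$ as $r\to R$, and differentiation gives $J'(R)=2|K_R|/R^2$.

The volume $|K_R|$ is continuous in $R$, is at most $|K|$ for $R=r_*$, and tends to infinity. Let $R_1$ be the first value at which it equals $|K|$. Then $J(R)+2|K|/R$ is nonincreasing on $[r_*,R_1]$, and so $P(K_{R_1})\le P(K)$.

For $r<r_*$, each of the two ends of $K$ where the sections have radius less than $r$ has volume $\pi\int_0^rt^2f_\pm(t)\,dt$. These volumes do not increase when $K$ is replaced by $K_{R_1}$. Hence the function $y(s)$ does not decrease, and \eqref{eq:LM} gives $D(K_{R_1})\le D(K)$.
\end{proof}

We use the notation
\[
u:=1-\tau,\qquad k(u):=\tfrac12\tau^2(1+\tau)=1-\tfrac52u+2u^2-\tfrac12u^3,
\qquad\bar\chi:=\int_{-1}^1\chi\alpha\,d\tau,
\]
and we regard $\chi$ also as a function of $u\in(0,2)$. Note that $\max\{0,1-5u/2\}\le k\le1$.

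\begin{lemma}\label{lem:quadratic}
Let $\mathcal E(\chi):=\frac12\int_0^2\chi^2uk\,du+\frac19\bar\chi^2$. Then $\delta(E_\chi)\le\mathcal E(\chi)$ if $\chi\ge0$, and $\delta(E_\chi)\ge\mathcal E(\chi)$ if $-1\le\chi\le0$. In both cases,
\begin{equation}\label{eq:depth}
\bigl(D(E_\chi)-1\bigr)(1+\bar\chi)^{4/3}\ge\int_0^2\chi k\,du+\frac{\bar\chi}3 .
\end{equation}
\end{lemma}

\begin{proof}
Before dilation the volume is $4\pi v/3$, with $v:=1+\bar\chi$. Hence
\[
v^{2/3}\delta(E_\chi)=\frac12\int_{-1}^1\sqrt{\tau^2+(1+\chi)^2(1-\tau^2)}\,d\tau-v^{2/3}.
\]
Expand the integrand in $\chi$ and the last term in $\bar\chi$. The terms of order zero and one cancel, and those of order two add up to $\mathcal E(\chi)$. Both second derivatives are nonincreasing on $(-1,\infty)$, and $v-1$ has the sign of $\chi$. This proves the bounds for $\delta$.

Let $X(\tau):=\int_{-1}^\tau\chi\alpha$. Since $W+(1-\tau)\alpha=\frac53\alpha+k$,
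\[
v^{4/3}D(E_\chi)=\int_{-1}^1(1+\chi)(W+X)\,d\tau
=1+\frac53\bar\chi+\int_0^2\chi k\,du+\int_{-1}^1\chi X\,d\tau .
\]
As $\chi X\ge0$ and $\alpha\le3/4$, the last integral is at least $\frac43\int X'X=\frac23\bar\chi^2$. Subtracting $v^{4/3}\le(1+\bar\chi)(1+\bar\chi/3)$, we obtain \eqref{eq:depth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:in}]
By Lemma~\ref{lem:most}, we may assume that $n=3$ and $\lambda<1/5$. Set
\[
I(t):=\int_t^2\frac ku\,du\ge\log\frac2t-\frac73 .
\]

We first construct a competitor. For $0<\eps\le1/25$, let
\[
\chi_\eps(u):=\frac43\sqrt{\frac{3\eps}u}-1\quad\text{for }u\le3\eps,
\qquad
\chi_\eps(u):=\frac\eps u\quad\text{for }u\ge3\eps .
\]
The absolute slope of the meridian is $(1+\chi_\eps)\sqrt{u(2-u)}/|1-u|$. It increases on $(0,1)$, because $(1+\chi_\eps)\sqrt u$ is nondecreasing, and it decreases on $(1,2)$. Thus $E_{\chi_\eps}$ is convex. We compute
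\[
\int_0^{3\eps}\chi_\eps\,du=5\eps,\qquad
\int_0^{3\eps}u\chi_\eps\,du=\tfrac72\eps^2,\qquad
\int_0^{3\eps}u\chi_\eps^2\,du=\tfrac92\eps^2 .
\]
Since $\alpha=\frac32u(1-u/2)$, it follows that $\bar\chi_\eps\le\frac32\eps(1+\frac12\eps+\frac94\eps^2)\le1.54\,\eps$, and that
\[
\int_0^2\chi_\eps k\,du\ge\eps\,\bigl(I(3\eps)+4.65\bigr),
\qquad
\delta(E_{\chi_\eps})\le\frac{\eps^2}2\bigl(I(3\eps)+5.03\bigr).
\]
Let $\lambda_\eps:=D(E_{\chi_\eps})-1$. Since $(1+\bar\chi_\eps)^{4/3}\le1+\frac53\bar\chi_\eps$, inequality \eqref{eq:depth} shows that
\[
\lambda_\eps\le1/5\quad\Longrightarrow\quad\lambda_\eps\ge\eps\,\bigl(I(3\eps)+4.65\bigr).
\]
As $I(3/25)>0.4$, we must have $\lambda_{1/25}>1/5$. Moreover, $\lambda_\eps$ is continuous and tends to $0$ with $\eps$. We can therefore fix $\eps<1/25$ with $\lambda_\eps=\lambda$. For this $\eps$,
\begin{equation}\label{eq:upper3}
\Psi(\lambda)\le\delta(E_{\chi_\eps})\le\eps\lambda-\frac{\eps^2}2\bigl(I(3\eps)+4.27\bigr).
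\end{equation}

Now let $\chi=-\psi$, with $0\le\psi\le1$, be given by Lemma~\ref{lem:flatten}. Then $\delta(K)\ge\mathcal E(\psi)$. From \eqref{eq:depth}, the inequality $(1-\bar\psi)^{4/3}\ge1-\frac43\bar\psi$ and $\lambda<1/5$, we get $\lambda\le\int_0^2\psi k\,du+\frac35\bar\psi$. Hence
\[
\eps\lambda-\delta(K)\le\int_0^2k\Bigl(\eps\psi-\frac{u\psi^2}2\Bigr)du
+\Bigl(\frac35\eps\bar\psi-\frac{\bar\psi^2}9\Bigr).
\]
The first bracket is at most $\eps-u/2$ for $u\le\eps$, and at most $\eps^2/(2u)$ for $u\ge\eps$. The second is at most $0.81\,\eps^2$. Since $I(\eps)\le I(3\eps)+\log3$,
\[
\eps\lambda-\delta(K)\le\frac{\eps^2}2\bigl(I(\eps)+3.12\bigr)\le\frac{\eps^2}2\bigl(I(3\eps)+4.22\bigr).
\]
Comparing with \eqref{eq:upper3}, we conclude that $\delta(K)>\Psi(\lambda)$.
\end{proof}

\section{Proof of the asymptotic formulas}\label{sec:asy}

\begin{proof}[Proof of Theorem~\ref{thm:asy}]
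Let $T\in\cA$ be the teardrop with deviation $\lambda$, so that $S=n/\alpha_n$. By the proof of Theorem~\ref{thm:out}, $\Psi$ is of class $C^1$. By Lemma~\ref{lem:structure}, $\Psi'(\lambda)=\Lambda$. We set $\mu:=\Lambda S/m$.

Let $\lambda\to0$. By Theorem~\ref{thm:main}, $T$ converges to a unit ball. The sphere contains no segments, so the cone shrinks to a point. Condition \eqref{eq:match} becomes
\begin{equation}\label{eq:mu}
m^2\mu\,(1+o(1))=r_0^{m-1}\cos\theta=r_0^m\kappa_2(r_0).
\end{equation}
In particular $\mu\to0$. By \eqref{eq:kappa}, $1/b=1/\max r+O(\mu)\to1$.

Let $B'$ be the ball of radius $b$ that has the same lowest point as $T$. By smooth dependence on $\Lambda$, the meridians of $T$ and $B'$ are $O(\mu)$-close in $C^1$, up to the upper parallel of radius $1/2$. Above that parallel we use $r$ as variable. There $S-s=O(r^n)$, and \eqref{eq:kappa} gives
\[
\kappa_2(r)=\frac1b+\frac\mu{r^m}+O(\mu),\qquad r_0\le r\le\frac12 .
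\]
Together with \eqref{eq:mu}, this yields
\begin{equation}\label{eq:limits}
\kappa_2(r_0)\to\frac{m^2}{m^2-1},\qquad \mu\sim\frac{r_0^m}{m^2-1}.
\end{equation}
The absolute slope of $\partial T$ is $r\kappa_2/\sqrt{1-r^2\kappa_2^2}$. So the height $h(r)$ of $\partial T$ above $\partial B'$ satisfies $h(1/2)=O(\mu)$ and
\begin{equation}\label{eq:h}
-h'(r)=
\begin{cases}
\mu r^{1-m}\bigl(1+O(r^2)\bigr),&r_0<r<1/2,\\[2pt]
\dfrac{m^2}{m^2-1}\,r_0-r+o(r_0),&0<r<r_0 .
\end{cases}
\end{equation}
In particular $|h'|\le C\mu r^{1-m}$, whence $|T\triangle B'|=O(\mu)$. It follows that $b=1+O(\mu)$, and that $x_T$ is at distance $O(\mu)$ from the center of $B'$. Therefore $\lambda=h(0)+O(\mu)$.

If $n=3$, then \eqref{eq:limits} and \eqref{eq:h} give $\lambda\sim\mu|\log r_0|\sim\frac12\mu|\log\mu|$. Since $S=4$,
\[
\Psi'(\lambda)=\frac\mu2\sim\frac\lambda{|\log\lambda|}.
\]
If $n\ge4$, they give
\[
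\lambda\sim r_0^2\Bigl(\frac{m^2}{m^2-1}-\frac12+\frac1{(m^2-1)(m-2)}\Bigr)
=\frac{(n-1)(n-2)}{2n(n-3)}\,r_0^2,
\]
while
\[
\Psi'(\lambda)=\frac{m\mu}S\sim\frac{(n-1)\alpha_n}{n^2(n-2)}\,r_0^{n-1}.
\]
In both cases, integration in $\lambda$ gives the stated formula.

Finally, let $\lambda\to\infty$, so that $\theta\to0$. By \eqref{eq:angle} and the bound $e\le1/2$, the curved part of $T$ has diameter $O(r_0)$. The cone has height $L=r_0\cot\theta$, which is much larger than $r_0$. Hence
\[
\omega_n\sim\frac{\omega_mr_0^mL}n,\qquad
P(T)\sim\omega_mr_0^{m-1}L,\qquad
\lambda\sim\frac{nL}{n+1}.
\]
Thus $\Psi(\lambda)\sim1/r_0\sim\bigl((n+1)\alpha_n\lambda/n^2\bigr)^{1/m}$.
\end{proof}

\end{document}
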